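# Budgeted Control from Value Functions Alone: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Budgeted Markov Decision Process (BMDP), an agent maximises reward under a bound on expected cost that is chosen after training. Without constraints, an approximate optimal $Q$-function is enough to act well. With constraints and stochastic dynamics, existing guarantees also require a model, rollouts, or the evaluation of candidate policies. We show that none of these is necessary. From $\varepsilon$-accurate optimal $Q$-functions of the scalarised problems, we construct a policy whose reward gap and budget violation are $O(\sqrt{\varepsilon/(1-\gamma)})$ at every feasible budget, in finite or continuous state spaces. This is the square root of the classical unconstrained bound, and we prove that it is optimal up to a constant. The same law holds, up to a logarithm, for any fixed number of costs. Mixtures of greedy Lagrangian policies cannot attain it. As a consequence, ordinary value-learning algorithms become provably correct budgeted algorithms without any additional data.

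## 1 Introduction

Value-based Reinforcement Learning (RL) separates learning from acting. A learner estimates the optimal action-value function $Q^*$, and a controller plays the action with the largest estimate. Normalise returns to $[0,1]$ and let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. An estimate with error $\varepsilon$ then yields a policy that loses at most $2H\varepsilon$ (Singh and Yee, 1994). The controller needs no knowledge of the dynamics or of how the estimate was obtained.

Many applications also limit expected costs, such as risk or energy use. This leads to Constrained MDPs (Altman, 1999), and to Budgeted MDPs when the limit remains adjustable at execution time (Boutilier and Lu, 2016). Here the separation breaks down. After a random transition, the controller must decide how much of its budget belongs to the state it has reached. The right share depends on the states it could have reached and on their probabilities.

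Carrara et al. (2019) proposed a model-free approach for continuous states. Their policy mixes two points of a convex hull of predicted rewards and costs, and passes a budget to the next step. They showed that their Bellman operator is not even Lipschitz, so small value errors can have large effects, and they observed budget violations in a driving task. This raises a basic question. Are approximate optimal values enough to act under a budget, and if so, how much is lost?

We first answer this question for one cost: the best achievable loss is $\Theta(\min\{1,\sqrt{H\varepsilon}\})$. Our policy keeps the convex-hull step, but passes on a *rule* for reading a budget from the next state's values. Second, we extend the result to several costs. Third, we show that mixing greedy Lagrangian policies can lose $\Omega(\varepsilon^{1/3})$. Finally, we derive learning guarantees, including one for continuous states in which only optimal $Q$-functions are assumed representable. All proofs are in Appendix A.

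## 2 Budgeted Dynamic Programming with Approximate Values

The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ is finite, $P$ is the transition kernel, and $s_0$ is the initial state. The reward $R_r$ and the costs $R_{c,1},\dots,R_{c,d}$ take values in $[0,1]$. All functions of states and actions are bounded and Borel. The class $\Pi$ consists of all randomised, history-dependent policies.

We write $J_r(\pi)=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tR_r(s_t,a_t)$, and define $J_{c,i}$ likewise. A budget $\beta\in[0,1]^d$ is *feasible* if some policy satisfies $J_c\le\beta$. Vector inequalities are coordinatewise. Let $v(\beta)$ be the supremum of $J_r$ over such policies.

**Definition 1 (Loss).** A budgeted policy is a family $\pi=(\pi_\beta)$. Its loss is
$$
\mathrm{Loss}(\pi)=\sup_{\beta\text{ feasible}}\max\Big\{v(\beta)-J_r(\pi_\beta),\ \max_i\big(J_{c,i}(\pi_\beta)-\beta_i\big)\Big\}\le 1 .
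$$

Put $n=d+1$ and $X=(R_r,1-R_{c,1},\dots,1-R_{c,d})\in[0,1]^n$. Let $J(\pi)$ be the normalised expected return of $X$, and let $\Delta$ be the probability simplex of $\mathbb R^n$. For a weight $w\in\mathbb R_+^n$, the ordinary Bellman operator
$$
\mathcal T_wg(s,a)=(1-\gamma)\langle w,X(s,a)\rangle+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}g(s',a')
$$
has fixed point $Q_w^*$. We set $V^*_w=\max_aQ^*_w$.

**Definition 2 (Value-based policy).** A budgeted policy is *value-based* if it is computed only from estimates $f_w$ of $Q_w^*$, a bound on their error, and $\gamma$. During execution it reads the estimates only at the states it visits.

Such a policy has no access to the dynamics, the rewards, the costs or any training data. We measure accumulated errors by
$$
\|g\|_\Pi=\sup_{\pi\in\Pi}\mathbb E^\pi\sum_{t\ge0}\gamma^t|g(s_t,a_t)| .
$$

**Theorem 1 (One cost).** Let $d=1$ and $\eta\in(0,1)$. There are $O(\eta^{-1/2}\log(2/\eta))$ weights in $\Delta$ and a value-based policy $\pi$ with the following property. In every BMDP where $\|f_w-\mathcal T_wf_w\|_\Pi\le\eta$ for each of these weights,
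$$
\mathrm{Loss}(\pi)\le230\sqrt\eta .
$$
In particular, a loss of at most $330\sqrt{H\varepsilon}$ is achieved from estimates that satisfy
$$
\sup_{\pi\in\Pi,\ t\ge0}\mathbb E^\pi|f_w-Q^*_w|(s_t,a_t)\le\varepsilon. \tag{1}
$$

The estimates may be trained separately. They need not be convex in $w$ or uniformly accurate over states.

**Theorem 2 (Several costs).** Suppose that $\|f_w-Q_w^*\|_\infty\le\varepsilon$ for all $w$ in a finite $\varepsilon$-net of $(\Delta,\ell_1)$. There is a value-based policy with
$$
\mathrm{Loss}(\pi)\le c\,\min\Big\{d^4\sqrt{H\varepsilon\,\log\big(e+1/(H\varepsilon)\big)},\ \ H\sqrt{d\varepsilon}\Big\},
$$
where $c$ is a universal constant.

**Theorem 3 (Lower bound).** Let $d\ge1$, $\gamma\in[1/2,1)$ and $\varepsilon>0$. There are finitely many finite BMDPs, differing only in $P$, and common estimates $f_w$ with $\|f_w-Q^*_w\|_\infty\le\varepsilon$ for all $w\in\Delta$ in all of them, such that every budgeted policy has
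$$
\mathrm{Loss}(\pi)\ge\tfrac1{18}\min\big\{\tfrac12,\sqrt{dH\varepsilon}\big\}
$$
in at least one of them.

Theorem 1 is therefore optimal jointly in $H$ and $\varepsilon$. Theorem 2 is optimal in $H$ and $\varepsilon$ up to a logarithm when $d$ is fixed, and optimal in $d$ and $\varepsilon$ when $H$ is fixed.

A natural alternative is to draw a weight once and act greedily for it.

**Proposition 1 (Greedy mixtures).** Let $d=1$, $\gamma=1/2$ and $\varepsilon=N^{-3}$ with $N\ge2$ even. There are two BMDPs and common, uniformly $\varepsilon$-accurate estimates for which every budgeted policy that mixes $f_w$-greedy policies has loss at least $\varepsilon^{1/3}/24$ in one of the two. This holds for any distribution of weights and any tie-breaking.

**Remark 1 (Exact feasibility).** Suppose that the loss is at most $\delta$ and that some policy meets $\beta$ with margin $\zeta\ge\delta$. Then $\pi_{\beta-\delta\mathbf 1}$ meets $\beta$ exactly and loses at most $\delta+\delta/\zeta$ in reward. Indeed, mixing in the safe policy with probability $\delta/\zeta$ shows that $v(\beta-\delta\mathbf 1)\ge v(\beta)-\delta/\zeta$.

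**Remark 2 (Passing a number is not enough).** Carrara et al. (2019) fix the next budget before seeing the next state. Consider two equally likely absorbing states that convert up to one unit of cost into reward at rates $3/4$ and $1/4$, and allow an expected cost of $1/2$ from the time of arrival. A common budget, used optimally in each state, is spent equally in both and earns $1/4$. Spending only in the better state earns $3/8$. Their greedy policy is thus not optimal in general under stochastic transitions. We do not rely on their optimality claims.

## 3 Budgeted Reinforcement Learning

### 3.1 Value iteration and Q-learning

Learning now reduces to finitely many unconstrained problems, which can share all their data. Each $\mathcal T_w$ is a $\gamma$-contraction, so Theorem 2 gives the following.

**Corollary 1.** For every $d$, $\gamma$ and $\delta>0$ there is a finite set of weights with this property: if an algorithm's iterates converge uniformly to $Q_w^*$ for these weights, then the associated value-based policies eventually have loss at most $\delta$.

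This applies to value iteration on any Borel state space. It also applies almost surely to tabular Q-learning along one off-policy trajectory, provided that the step sizes of each state-action pair lie in $[0,1)$, have infinite sum and are square-summable (Watkins and Dayan, 1992). Budgets play no role in data collection.

### 3.2 Batch learning in continuous state spaces

Because no policy is ever evaluated, the function class only needs to contain optimal values. Let $\mathcal D$ consist of independent transitions $(s,a,X(s,a),s')$ with $(s,a)\sim\mu$. Assume that, for a known $C\ge1$,
$$
\nu(B)\le C\mu(B\times\{a'\}) \tag{2}
$$
for every Borel set $B$, every action $a'$, and every $\nu$ equal to the point mass at $s_0$ or to some $P(\cdot|s,a)$.

**Corollary 2 (Realisability suffices).** Let $d=1$ and assume (2). For each $w\in\Delta$, let $\mathcal F_w$ be a known class of at most $N_{\mathcal F}$ functions with values in $[0,1]$ that contains $Q_w^*$. For $\alpha,p\in(0,1)$, a batch of size $O(\alpha^{-4}+\alpha^{-2}\log(N_{\mathcal F}/p))$ yields, with probability at least $1-p$, a budgeted policy with loss at most $700H\sqrt{C\alpha}$.

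The estimator is a version of the tournament of Xie and Jiang (2021). No closure under Bellman operators is assumed.

## 4 Implementing the Policy

### 4.1 What should be passed to the next step?

Call a function of the weight a *profile*. We regard $f(s,a)$ as the profile $w\mapsto f_w(s,a)$, and write $V(s)=\max_af(s,a)$ and $e_w=f_w-\mathcal T_wf_w$.

The policy carries a *message* $m$. A message turns a profile into a *promise* of future returns,
$$
p_m(F)=L_m(F)-b_m\mathbf 1\in\mathbb R^n .
$$
Here $b_m\ge0$, each coordinate of $L_m$ integrates $F$ against a finite signed measure, and $L_m(\langle\cdot,x\rangle)=x$ for all $x$. Since $L_m$ commutes with expectations,
$$
p_m(f(s,a))\le(1-\gamma)X(s,a)+\gamma\,\mathbb E_{s'}\,p_m(V(s'))+L_m(e(s,a)). \tag{3}
$$
A message therefore allocates a promise among the next states without knowing their probabilities.

The policy must also keep its promise when it chooses an action. We say that the messages *split* $V=\max_aF^a$ if
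$$
\max_m\langle\theta,p_m(V)\rangle\le\max_{a,m}\langle\theta,p_m(F^a)\rangle\qquad\text{for all }\theta\in\Delta. \tag{4}
$$
By convex separation, (4) makes the first step of the following algorithm feasible.

> **Algorithm 1: The policy $\pi_m$ started from message $m$**
>
> At each visited state $s$:
> 1. Find a distribution on pairs $(a,m')$ with $\mathbb E\,p_{m'}(f(s,a))\ge p_m(V(s))$.
> 2. Draw $(a,m')$, play $a$, and set $m\leftarrow m'$.

The budget enters only through the distribution of the first message (Appendix A.1).

The gradient of the exact profile $Q^*_w$ is the return vector of an optimal policy, which suggests taking $L_m$ to be a smoothed gradient. Smoothing at scale $h$ amplifies errors by $1/h$. It also violates (4) by about $h$ *at every step*, and this leads to a loss of order $H\sqrt\varepsilon$. The main difficulty is to obtain stable promises that satisfy (4) exactly, so that the price of smoothing is paid only once.

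### 4.2 One cost

Identify a weight $(1-\lambda,\lambda)$ with $\lambda\in[0,1]$. A vector $x\in\mathbb R^2$ then corresponds to the affine function $\theta\mapsto(1-\theta)x_1+\theta x_2$.

A *ladder* is a sequence $0\le\lambda_0<\dots<\lambda_M=1$, with $M\ge2$, whose gaps $h_k=\lambda_{k+1}-\lambda_k$ satisfy $h_{k+1}=1.1\,h_k$. For a profile $F$ on the ladder, write
$$
F_k=F(\lambda_k),\qquad S_k=\frac{F_{k+1}-F_k}{h_k},\qquad |F|_\Lambda=\max\{|F_0|,|S_0|,\dots,|S_{M-1}|\}.
$$
Messages are pairs $(k,q)$ with $1\le k\le M-1$ and $k\le q\le M$. The promise of $(k,q)$ is the affine function
$$
\ell_{k,q}(F;\theta)=F_k+(\theta-\lambda_k)S_k-(\lambda_q-\lambda_k)(S_k-S_{k-1})-b_{k,q},\qquad b_{k,q}=40\,h_k2^{k-q}. \tag{5}
$$
For an exact profile, the first two terms describe a vertex of a polygon circumscribed about the reward-cost frontier. The last two terms hold back a reserve, and $q$ trades its curvature-dependent part against its fixed part.

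**Proposition 2 (Exact splitting on a ladder).** For arbitrary profiles $F^a$, the messages (5) split $V=\max_aF^a$ whenever $|V|_\Lambda\le2$.

Theorem 1 uses ladders with $M=O(\log(2/\eta))$, and each execution stays on one ladder. A decision thus requires one planar convex hull of $O(|\mathcal A|\log^2(2/\eta))$ points.

### 4.3 Several costs

Profiles are now positively homogeneous functions on $\mathbb R^n_+$. A *support profile* is one of the form $F(w)=\max_{z\in K}\langle w,z\rangle$, with $K\subset[0,1]^n$ nonempty, compact and convex.

Fix $\tau\in(0,1/n]$ and $\sigma=1/(1080n^5)$. A message is a pair $(W,u)$ in which:

- $W$ is an invertible nonnegative $n\times n$ matrix, its columns satisfy $|w_i|_1\le1$, and all entries of $W^{-1}$ are at most $2/\tau$ in absolute value;
- $u\ge W\mathbf 1$ and $|u|_1\le2n$.

These messages form a compact set. Let $A_i^\pm(F)$ be the mean of $F(u+\sigma WU)$, where $U$ is uniform on the face $U_i=\pm1$ of $[-1,1]^n$. Define $z_m(F)\in\mathbb R^n$ and $G_m(F)\in\mathbb R$ by
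$$
\langle w_i,z_m\rangle=\frac{A_i^+-A_i^-}{2\sigma},\qquad G_m=\sum_i\frac{A_i^++A_i^--2F(u)}{2\sigma}.
$$
The promise is
$$
p_m(F)=z_m-\Big(15n\,G_m+\sum_i\big[F(w_i)-\langle w_i,z_m\rangle\big]+b_m\Big)\mathbf 1, \tag{6}
$$
where $b_m=\tau\big(\sum_i|w_i|_1-\log|\det W|\big)$. Hadamard's inequality gives $b_m\ge0$. The determinant favours messages around which the profile is nearly linear over a large region.

**Proposition 3 (Exact splitting in any dimension).** The messages (6) have three properties.

1. They split every finite maximum of support profiles.
2. For every support profile $F$ and $\theta\in\Delta$, we have $\max_m\langle\theta,p_m(F)\rangle\ge F(\theta)-n\tau(3+\log(1/\tau))$.
3. For every profile $F$, we have $|L_m(F)|_\infty\le\Gamma\sup_\Delta|F|$ with $\Gamma=O(n^7/\tau)$.

## 5 Discussion

We know of no earlier rule that turns approximate optimal values alone into a nearly feasible, nearly optimal policy under stochastic dynamics. Existing guarantees use an additional source of information.

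Boutilier and Lu (2016) allocate budgets with a known model, and Vaswani et al. (2022) plan in an estimated one. Miryoosefi and Jin (2022) and Calvo-Fullana et al. (2021) update multipliers from observed trajectories. In the batch setting, Le et al. (2019), Hong et al. (2024) and Ko et al. (2025) assume that the values of all candidate policies can be represented. Ko et al. also show that representing all optimal Lagrangian $Q$-functions does not rule out spurious saddle points in their formulation. Corollary 2 needs only these functions, although it requires stronger coverage and has a slower rate than their result. Brahmanage and Kumar (2026) track budgets under stochastic dynamics in order to preserve feasibility.

In multi-objective RL, frontiers can be computed by set-valued dynamic programming (Barrett and Narayanan, 2008). Executing a chosen point under random transitions is a recognised difficulty (Vamplew et al., 2020; Roijers et al., 2021). Our construction solves this policy-following problem when randomisation is allowed, since it approximately dominates any achievable target vector.

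Several ingredients come from earlier work. The convex-hull step and the choice of a message before the transition follow Carrara et al. (2019). Promised continuation values are classical in repeated games (Abreu et al., 1990). Averaged gradients of support functions are generalised Steiner points. Their stability, and volume as a measure of progress, are both used in convex body chasing (Argue et al., 2019; Bubeck et al., 2020). Our determinant exchange is the one behind barycentric spanners (Awerbuch and Kleinberg, 2008). Golowich and Moitra (2024) differentiate smoothed Bellman backups and prove a square-root law for a different problem, unconstrained linear offline RL with partial coverage. The new ingredient here is exact splitting by stable promises.

## 6 Conclusion

Approximate optimal values are sufficient for budgeted control. With one cost, the optimal loss is the square root of the unconstrained bound, and a planar convex-hull policy attains it. With several costs, a logarithmic factor and the joint dependence on $d$ and $H$ remain open, and we do not claim polynomial running time in $d$. Our constants are not optimised, and we have not evaluated the policies experimentally.

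## References

- D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.
- C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- L. Barrett and S. Narayanan. Learning all optimal policies with multiple criteria. *ICML*, 2008.
- C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. *UAI*, 2016.
- J. C. Brahmanage and A. Kumar. Beyond hard constraints: budget-conditioned reachability for safe offline reinforcement learning. arXiv:2603.22292, 2026.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
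- M. Calvo-Fullana, S. Paternain, L. Chamon and A. Ribeiro. State augmented constrained reinforcement learning: overcoming the limitations of learning with rewards. arXiv:2102.11941, 2021.
- N. Carrara, E. Leurent, R. Laroche, T. Urvoy, O.-A. Maillard and O. Pietquin. Budgeted reinforcement learning in continuous state space. arXiv:1903.01004, 2019.
- N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024.
- K. Hong, Y. Li and A. Tewari. A primal-dual-critic algorithm for offline constrained reinforcement learning. *AISTATS*, 2024.
- S. Ko, A. Tewari and K. Hong. Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506, 2025.
- H. M. Le, C. Voloshin and Y. Yue. Batch policy learning under constraints. *ICML*, 2019.
- S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. *ICML*, 2022.
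- D. M. Roijers, W. Röpke, A. Nowé and R. Rădulescu. On following Pareto-optimal policies in multi-objective planning and reinforcement learning. *MODeM Workshop*, 2021.
- S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 1994.
- P. Vamplew, C. Foale and R. Dazeley. A demonstration of issues with value-based multiobjective reinforcement learning under stochastic state transitions. arXiv:2004.06277, 2020.
- S. Vaswani, L. F. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.
- C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.
- T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

# Appendices

**Outline.** Section A.1 reduces budgets to promises. Sections A.2 and A.3 treat one cost, and A.4 and A.5 treat several. Sections A.6 and A.7 prove the lower bounds. Section A.8 proves the batch guarantee.

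## A Proofs of Main Results

### A.1 From promises to budgets

**Lemma 1.** Let $Z\subset\mathbb R^n$ be compact. If $\langle\theta,x\rangle\le\max_{z\in Z}\langle\theta,z\rangle$ for all $\theta\in\Delta$, then $x$ is dominated by a convex combination of at most $n$ points of $Z$.

*Proof.* The set $\operatorname{conv}Z-\mathbb R_+^n$ is closed and convex. A hyperplane separating it from $x$ would have a nonnegative normal, which the hypothesis excludes. So some point of $\operatorname{conv}Z$ dominates $x$. Move this point along $\mathbf 1$ to the boundary of $\operatorname{conv}Z$, and apply Carathéodory's theorem in a supporting hyperplane. ∎

**Lemma 2.** Let policies $\pi_m$ have promises $x_m$ forming a compact set. Suppose that
$$
\max_m\langle\theta,x_m\rangle\ge V^*_\theta(s_0)-\delta_0\quad\text{for all }\theta\in\Delta,\qquad J(\pi_m)\ge x_m-\delta_1\mathbf 1\quad\text{for all }m.
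$$
Given $\beta$, draw $m$ from a finite mixture that maximises the promised reward subject to promised costs at most $\beta+\delta_0\mathbf 1$, and run $\pi_m$. This budgeted policy has loss at most $\delta_0+\delta_1$.

*Proof.* The promised costs are one minus the last $d$ coordinates. By Lemma 1, for every policy $\pi$, some mixture of promises dominates $J(\pi)-\delta_0\mathbf 1$. For feasible $\beta$, the programme is therefore feasible and has value at least $v(\beta)-\delta_0$. Execution loses at most a further $\delta_1$ in each coordinate. ∎

### A.2 Proposition 2

*Proof.* Fix $\theta\in[0,1]$, and let $(k,q)$ maximise $\ell_{k,q}(V;\theta)$. Write $\kappa_i=S_i(V)-S_{i-1}(V)$, so that $\kappa_i\le4$. From (5), whenever the messages involved exist,
$$
\ell_{k,q+1}-\ell_{k,q}=-h_q\kappa_k+\tfrac12b_{k,q}, \tag{7}
$$
$$
\ell_{k+1,q'}-\ell_{k,q}=(\lambda_q-\lambda_k)\kappa_k+(\theta-\lambda_{q'})\kappa_{k+1}+b_{k,q}-b_{k+1,q'}. \tag{8}
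$$

**Step 1: the maximiser has $\theta\le\lambda_q$.** Suppose that $\theta>\lambda_q$. Then $q<M$, so optimality and (7) give
$$
\kappa_k\ge\frac{b_{k,q}}{2h_q}=20\cdot2.2^{\,k-q}.
$$
Since $\kappa_k\le4$ and $2.2^2<5$, we get $q-k\ge3$. Hence
$$
\lambda_q-\lambda_k\ge(1.1^{-1}+1.1^{-2}+1.1^{-3})h_q>2.48\,h_q,
$$
and the first term of (8) exceeds $1.24\,b_{k,q}$.

Take $q'=q$ if $\kappa_{k+1}\ge0$, and $q'=M$ otherwise. Then $(k+1,q')$ is a message, the second term of (8) is nonnegative, and $b_{k+1,q'}\le2.2\,b_{k,q}$. So (8) exceeds $0.04\,b_{k,q}>0$, which contradicts optimality.

**Step 2: a greedy action keeps the promise.** Choose $a$ with $F^a_k=V_k$. Since $F^a\le V$, we have $S_{k-1}(F^a)\ge S_{k-1}(V)$ and $S_k(F^a)\le S_k(V)$. Rewrite (5) as
$$
\ell_{k,q}(F;\theta)=F_k+(\lambda_q-\lambda_k)S_{k-1}-(\lambda_q-\theta)S_k-b_{k,q}.
$$
Both factors in parentheses are nonnegative. Therefore $\ell_{k,q}(F^a;\theta)\ge\ell_{k,q}(V;\theta)$, which is (4). ∎

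### A.3 Theorem 1

*Proof.* The loss never exceeds 1, so we may assume $\eta\le10^{-4}$. Let $N=\lceil\eta^{-1/2}\rceil$.

**Step 1: the ladders.** For each $i=0,\dots,N-3$, take the ladder that starts at $\lambda_0=i/N$, where $M$ is the largest integer with $\sum_{k<M}1.1^k\le N-i$. Then $2\le M=O(\log N)$ and $1/N\le h_0\le2/N$. The weights of the theorem are the points of these ladders.

Fix a ladder, and define
$$
E(s)=\sup_\pi\mathbb E^\pi_s\sum_t\gamma^t|e(s_t,a_t)|_\Lambda .
$$
Bounding the maximum in $|\cdot|_\Lambda$ by a sum gives
$$
E(s_0)\le\eta+\sum_k\frac{2\eta}{h_k}\le(1+22N)\eta<1. \tag{9}
$$
The profile $\langle\cdot,X\rangle$ has $|\cdot|_\Lambda$-norm at most 1. Hence
$$
|V(s)|_\Lambda\le\max_a|f(s,a)|_\Lambda\le\max_a\big\{1-\gamma+|e(s,a)|_\Lambda+\gamma\,\mathbb E_{s'}|V(s')|_\Lambda\big\}.
$$
Thus $|V|_\Lambda-1$ is a bounded subsolution of the Bellman equation for $E$. Iterating that equation yields
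$$
|V(s)|_\Lambda\le1+E(s). \tag{10}
$$

**Step 2: promises are kept.** Let $T$ be the first time at which $|V(s_T)|_\Lambda>2$. Run Algorithm 1 before $T$, and act arbitrarily from then on. Proposition 2 and Lemma 1 make every step before $T$ feasible with two support points. For a Borel choice, take the first feasible pair in a fixed order and its smallest feasible mixing probability.

The formula in Step 2 of A.2, together with $|F_k|\le(1+\lambda_k-\lambda_0)|F|_\Lambda$, shows that $|L_m(F)|_\infty\le3|F|_\Lambda$. At time $T$, (10) forces $E(s_T)>1$. Every coordinate of the current promise is then at most $3(1+E(s_T))\le6E(s_T)$.

Combine the first step of Algorithm 1 with (3), telescope up to $T$, and use $X\ge0$:
$$
p_m(V(s_0))\le J(\pi_m)+\mathbb E\Big[3\sum_{t<T}\gamma^t|e(s_t,a_t)|_\Lambda+6\gamma^TE(s_T)\Big]\mathbf 1\le J(\pi_m)+6E(s_0)\mathbf 1 .
$$
The terminal term is zero when $T=\infty$, because promises are bounded. The last inequality follows from the Bellman equation for $E$.

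**Step 3: promises cover the frontier.** Given $\theta\in[0,1]$, use ladder $i=\min\{\lfloor N\theta\rfloor,N-3\}$ and message $(1,1)$. Then $|\theta-\lambda_1|\le2/N$ and $b_{1,1}\le88/N$. By (9) and (10), $|S_1(V(s_0))|\le2$.

Telescoping $V_w(s_t)\ge f_w(s_t,a_t)$ along any policy gives $V_w(s_0)\ge V_w^*(s_0)-\eta$. Moreover, $V^*_\lambda$ is 1-Lipschitz in $\lambda$. It follows that
$$
\ell_{1,1}(V(s_0);\theta)\ge V^*_\theta(s_0)-94/N-\eta .
$$
Lemma 2, applied to the initial messages of all ladders, gives
$$
\mathrm{Loss}\le94/N+\eta+6(1+22N)\eta\le226\sqrt\eta+139\eta\le230\sqrt\eta .
$$

Finally, $|e_w|\le|f_w-Q^*_w|+\gamma\,\mathbb E_{s'}\max_{a'}|f_w-Q^*_w|(s',a')$. A policy may choose the maximising $a'$ at any given time. So (1) implies $\|e_w\|_\Pi\le2H\varepsilon$, which proves the second claim. ∎

### A.4 Proposition 3

*Proof.* Let $F$ be the support profile of $K$, and fix $\theta\in\Delta$. Almost everywhere, $\nabla F(y)\in K$ and $\langle y,\nabla F(y)\rangle=F(y)$. Integrating along each coordinate of the cube shows that $z_m(F)$ is the mean of $\nabla F$ over $u+\sigma W[-1,1]^n$. Hence $z_m(F)\in K$. Convexity also gives $G_m(F)\ge0$.

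For $z\in K$ and any invertible nonnegative matrix $W$, put
$$
g_z(w)=\frac{F(w)-\langle w,z\rangle}{\tau}+|w|_1,\qquad I(W,z)=\langle\theta,z\rangle-\tau\sum_ig_z(w_i)+\tau\log|\det W| .
$$
Then
$$
\langle\theta,p_m(F)\rangle=I(W,z_m)-15n\,G_m\le I(W,z_m). \tag{11}
$$
The function $I$ depends on $z$ only through the term $\langle v,z\rangle$, where $v=\theta+W\mathbf 1$.

Since $g_z(w)\ge|w|_1$, the function $I$ tends to $-\infty$ as $W$ becomes large or singular. It therefore attains a maximum $I^*$. Taking $W=\tau\,\mathrm{Id}$ and $z$ optimal for $\theta$ gives
$$
I^*\ge F(\theta)-n\tau(2+\log(1/\tau)). \tag{12}
$$

**Step 1: some message has value at least $I^*-\tau$.** Let $(W,z)$ maximise $I$. Optimality in $z$ gives $F(v)=\langle v,z\rangle$. Optimality under rescaling of a column gives $g_z(w_i)=1$. Hence $|w_i|_1\le1$ and $F(w_i)-\langle w_i,z\rangle\le\tau$.

Let $\mathbf e_j$ be a standard basis vector. Replacing $w_i$ by $\mathbf e_j/g_z(\mathbf e_j)$ multiplies the determinant by $(W^{-1})_{ij}/g_z(\mathbf e_j)$ and leaves the rest of $I$ unchanged. Thus $|(W^{-1})_{ij}|\le g_z(\mathbf e_j)\le2/\tau$.

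Let $r=1/(6n)$, draw $q$ uniformly from $[r,2r]^n$, and set $u=v+Wq$. Then $|u|_1\le n+4/3\le2n$, so $m=(W,u)$ is a message. Consider the convex function
$$
\varphi(q')=F(v+Wq')-\langle v+Wq',z\rangle .
$$
Sublinearity of $F$ gives $0\le\varphi(q')\le\tau|q'|_1\le\tau/2$ on $[0,3r]^n$. For almost every $q'$ in this cube, with $y=v+Wq'$,
$$
\langle v,\nabla F(y)-z\rangle=\varphi(q')-\sum_iq_i'\langle w_i,\nabla F(y)-z\rangle\ge-\tau/2 .
$$
Since $\sigma\le r/2$, averaging over the window of $m$ gives $I(W,z_m)\ge I^*-\tau/2$ for every $q$.

It remains to control $G_m$. Convexity and the range of $\varphi$ make it $(\tau/r)$-Lipschitz for $\ell_\infty$ on $[r/2,5r/2]^n$. Fix $U\in[-1,1]^n$, and let $\psi(q)=\varphi(q+\sigma U)-\varphi(q)$. The laws of $q$ and $q-\sigma U$ are at total variation distance at most $n\sigma/r$. On both supports, $|\psi|\le\sigma\tau/r$. Therefore
$$
\mathbb E_q\big[\varphi(q+\sigma U)+\varphi(q-\sigma U)-2\varphi(q)\big]=\mathbb E_q\big[\psi(q)-\psi(q-\sigma U)\big]\le\frac{2n\sigma^2\tau}{r^2}=72n^3\sigma^2\tau .
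$$
Pairing opposite faces of the cube gives $\mathbb E_qG_m\le36n^4\sigma\tau$. So some $q$ has $15n\,G_m\le540n^5\sigma\tau=\tau/2$. By (11), its message has value at least $I^*-\tau$. Together with (12), this proves property 2.

**Step 2: the best message has bounded coordinates.** Now let $m=(W,u)$ maximise $\langle\theta,p_m(F)\rangle$. Put $z=z_m(F)$, $v=\theta+W\mathbf 1$ and $x=W^{-1}v$.

By Step 1 and (11), no change of $(W,z)$ can increase $I$ by more than $\tau$. Changing $z$ shows that $F(v)-\langle v,z\rangle\le\tau$. Hence $1\le g_z(v)\le n+2\le2n$. If $x_i\neq0$, replacing $w_i$ by $v/g_z(v)$ changes $I$ by
$$
\tau\Big(g_z(w_i)-1+\log\frac{|x_i|}{g_z(v)}\Big)\le\tau .
$$
It follows that $|x_i|\le e^2g_z(v)\le15n$.

**Step 3: splitting.** For the message of Step 2 and any profile $F'$,
$$
\langle\theta,p_m(F')\rangle=\frac{15n^2}{\sigma}F'(u)-\sum_i\frac{(15n-x_i)A_i^+(F')+(15n+x_i)A_i^-(F')}{2\sigma}-\sum_iF'(w_i)-b_m .
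$$
Only the value at $u$ has a positive coefficient. If $F=\max_aF^a$, choose $a$ with $F^a(u)=F(u)$. Since $F^a\le F$, we obtain $\langle\theta,p_m(F^a)\rangle\ge\langle\theta,p_m(F)\rangle$. This proves property 1.

**Step 4: stability.** Let $F'$ be a profile with $|F'(w)|\le|w|_1$. Every point of a window is nonnegative and has norm at most $3n$. Hence
$$
|\langle w_i,z_m\rangle|\le\frac{3n}{\sigma},\qquad|z_m|_\infty\le\frac{6n^2}{\sigma\tau},\qquad|G_m|\le\frac{5n^2}{\sigma}.
$$
Substituting in (6) and using $\tau\le1/n$ proves property 3. ∎

### A.5 Theorem 2

*Proof.* We first replace the estimates by support profiles. For $w$ in the net, let
$$
\bar f_w=\varepsilon\lceil f_w/\varepsilon\rceil+\varepsilon\in[Q_w^*,\,Q_w^*+3\varepsilon].
$$
Let $K(s,a)$ be the set of $x\in[0,1]^n$ with $\langle w,x\rangle\le\bar f_w(s,a)$ for all such $w$. It contains every return vector achievable from $(s,a)$. Redefine $f(s,a)$ as its support profile.

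Both $f_w$ and $Q^*_w$ are 1-Lipschitz in $w$ for $\ell_1$. Therefore, on $\Delta$,
$$
Q^*_w\le f_w\le Q_w^*+5\varepsilon,\qquad|e_w|\le5\varepsilon .
$$
Only finitely many polytopes $K(s,a)$ occur, and all mixtures have finite support. For each budget, only countably many messages are therefore reachable. Fixing one mixture for each message and each tuple $(K(s,a))_a$ gives a Borel policy.

**First bound.** Let $\iota=\log(e+1/(H\varepsilon))$ and $\tau=n^3\sqrt{H\varepsilon/\iota}$. If $\tau>1/n$, the bound is trivial. Otherwise, Proposition 3 and Lemma 1 make Algorithm 1 feasible at every state. Telescoping (3) gives
$$
J(\pi_m)\ge p_m(V(s_0))-5H\Gamma\varepsilon\,\mathbf 1 .
$$
Since $V\ge V^*$ and $\log(1/\tau)\le\iota$, Lemma 2 bounds the loss by
$$
4n\tau\iota+O(n^7H\varepsilon/\tau)=O\big(n^4\sqrt{H\varepsilon\iota}\big).
$$

**Second bound.** We may assume $n\varepsilon\le1$. Put $h=\sqrt{\varepsilon/n}\le1/n$. Take messages $u\in\Delta$, with $b_u=0$. Let the $i$-th coordinate of $p_u(F)$ be the difference between the means of $F$ on the upper and lower $i$-th faces of $u+[0,h]^n$, divided by $h$. These maps have stability constant $\Gamma=4/h$.

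For a support profile, $p_u(F)$ is the mean gradient over the cube, so it lies in $K$. With $y$ uniform on the cube, monotonicity of $F$ gives
$$
\langle u,p_u(F)\rangle=\mathbb E\big[F(y)-\langle y-u,\nabla F(y)\rangle\big]\ge F(u)-nh .
$$
Thus (4) holds with slack $nh$. Run Algorithm 1 with its target lowered by $nh\mathbf 1$ at each step. Telescoping and Lemma 2 give a loss of at most $nh+H(nh+20\varepsilon/h)\le22H\sqrt{n\varepsilon}$. ∎

### A.6 Theorem 3

*Proof.* Let $h=\min\{1/2,\sqrt{dH\varepsilon}\}$. The states are $s_0$ and the absorbing states $y\in\{-1,1\}^d$. An action is a pair $(j,b)$ with $1\le j\le4d+2$ and $b\in\{0,1\}^d$.

At $s_0$, rewards and costs vanish. The process stays there with probability $\gamma$. Otherwise it moves to $y$ with law $2^{-d}(1+\langle\alpha_j,y\rangle)$, where the bias vectors $\alpha_j$ specify the model. At $y$,
$$
R_{c,i}=b_i,\qquad R_r=\frac1{2d}\sum_ib_i(1+hy_i).
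$$
Under every policy, the normalised discounted time spent outside $s_0$ has expectation $\omega=\gamma/(1+\gamma)\ge1/3$.

**The models.** We use $d+1$ families. Each list of biases contains the $2d+1$ vectors $0,\pm2h\mathbf e_1,\dots,\pm2h\mathbf e_d$. Its remaining $2d+1$ entries equal $0$ in family $0$, and $2h\mathbf e_i$ in family $i\ge1$. A family consists of all orderings of its list.

All models offer the same set of transition laws, so they share $V_w^*$. For $w\in\Delta$, flipping one coordinate of $y$ changes $V_w^*(y)$ by at most $h/d$. A bias $\pm2h\mathbf e_i$ therefore changes the mean of $V_w^*(y)$ by at most $h^2/d$.

Let $f_w$ be exact at the absorbing states. At $s_0$, let it give every action the $Q^*_w$-value of an unbiased action. Its error is at most $(1-\gamma)h^2/d\le\varepsilon$ in every model.

**An identity for all policies.** The process leaves $s_0$ exactly once, so the law of a trajectory is affine in the list of biases. Averaging over family $0$ gives the law in the model $\mathsf M_0$ where all biases are $0$. Averaging over family $i$ gives the law in the model $\mathsf M_i$ where all biases are $h\mathbf e_i$.

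The likelihood ratio of $\mathsf M_i$ to $\mathsf M_0$ is $1+hy_i$. Hence every policy satisfies
$$
J_r^{\mathsf M_0}=\frac1{2d}\sum_iJ_{c,i}^{\mathsf M_i}. \tag{13}
$$

Take $\beta=(\omega/2)\mathbf 1$. In every model, using an unbiased action and then $b_i=\mathbb 1\{y_i=1\}$ meets this budget and earns $\omega(1+h)/4$. If a policy has loss at most $\delta$ in all models, averaging and (13) give
$$
\frac{\omega(1+h)}4-\delta\le\frac12\Big(\frac\omega2+\delta\Big).
$$
Therefore $\delta\ge\omega h/6\ge h/18$. ∎

### A.7 Proposition 1

*Proof.* Let $h=N^{-2}$ and $\rho_i=\frac12+(\frac{N+1}2-i)h$ for $i=1,\dots,N$. The partial sums of $\rho_i-\frac12$ reach their maximum $1/8$ at $i=N/2$, and the full sum is zero.

At $s_0$, rewards and costs vanish, and action $i$ leads to one of two absorbing states $y_{i,\pm}$. There the agent may *pass*, with cost $(i-1)/N$ and reward $\sum_{l<i}\rho_l/N$. It may instead *buy*, which adds $1/N$ to the cost and $(\rho_i\pm h)/N$ to the reward.

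In $\mathsf M_+$ the sign is always $+$, and in $\mathsf M_-$ it is always $-$. Let $f_w$ be the optimal $Q$-function of the model with a uniformly random sign. Its error in both $\mathsf M_\pm$ is at most $h/(2N)\le\varepsilon$.

For a weight $\lambda<1$, put $x_i=\rho_i-\lambda/(1-\lambda)$. Up to an increasing affine map, the estimated value of action $i$ at $s_0$ is
$$
\sum_{l<i}x_l+\tfrac12\big[(x_i+h)_++(x_i-h)_+\big].
$$
If $x_i\ge h$ and $i<N$, action $i+1$ is strictly better. If $x_i\le-h$ and $i>1$, action $i-1$ is strictly better. The returns of any greedy policy in $\mathsf M_\pm$ are thus those of a mixture of three kinds of policy:

1. choose some $i$, and buy exactly when the sign is $+$;
2. choose $i=1$, and never buy;
3. choose $i=N$, and always buy.

The weight $\lambda=1$ gives the second kind.

Each kind satisfies $J_r^{\mathsf M_-}\le\frac12J_c^{\mathsf M_+}$. For the first, the left side is at most $\frac1{2N}(\frac{i-1}2+\frac18)$ and the right side is $\frac i{4N}$. For the second, both sides vanish. For the third, they are $\frac14-\frac h{2N}$ and $\frac14$.

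At $\beta=1/4$, choosing $i=N/2+1$ and passing is feasible and earns $\frac18+\frac1{16N}$ in both models. A loss of at most $\delta$ in both therefore implies $\frac18+\frac1{16N}-\delta\le\frac18+\frac\delta2$. Hence $\delta\ge1/(24N)$. ∎

### A.8 Corollary 2

*Proof.* We give an $L_1$ version of the argument of Xie and Jiang (2021). Set $\eta=8CH^2\alpha$. The claim is trivial if $\eta\ge1$. Otherwise, use the weights of Theorem 1, of which there are $O(1/\alpha)$.

For $f,g\in\mathcal F_w$, partition $\mathcal S\times\mathcal A$ into at most $4/\alpha^2$ cells on which both functions vary by at most $\alpha$. Define
$$
\mathcal E(f,g)=\sum_{\text{cells }B}\Big|\mathbb E\Big[\mathbb 1_B(s,a)\big(f(s,a)-(1-\gamma)\langle w,X\rangle-\gamma\max_{a'}f(s',a')\big)\Big]\Big| .
$$
This is a maximum, over signs assigned to the cells, of means of variables in $[-1,1]$. Apply Hoeffding's inequality with a union bound over signs, pairs and weights. With probability at least $1-p$, every empirical version $\hat{\mathcal E}$ is within $\alpha$ of $\mathcal E$.

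Choose $f_w\in\arg\min_f\max_g\hat{\mathcal E}(f,g)$. Since $\mathcal E(Q_w^*,g)=0$ for every $g$, we obtain $\mathcal E(f_w,Q_w^*)\le2\alpha$.

Let $\bar e$ be the cellwise $\mu$-average of $f_w-\mathcal T_wf_w$ for the pair $(f_w,Q^*_w)$. Then $\|\bar e\|_{L_1(\mu)}\le2\alpha$. Let $D$ be the supremum of $\int\max_a|f_w-Q_w^*|\,d\nu$ over the measures $\nu$ in (2).

The difference $f_w-Q_w^*$ varies by at most $2\alpha$ on each cell, and $|\mathcal T_wf_w-Q_w^*|\le\gamma D$ everywhere. So, $\mu$-almost everywhere,
$$
|f_w-Q^*_w|\le2\alpha+|\bar e|+\gamma D .
$$
By (2), $D\le2\alpha+2C\alpha+\gamma D$. Thus (1) holds with $\varepsilon=4CH\alpha$, and Theorem 1 gives a loss of at most $660H\sqrt{C\alpha}$. ∎
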